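# Non-Blockingness Enforcement of Unbounded and Parameterized Petri Nets With Non-Conflicting Uncontrollable Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the enforcement of non-blockingness in Petri nets that need not be bounded and whose final markings form a semilinear set. We assume that no uncontrollable transition shares an input place with another transition. Under this assumption, we prove that the maximally permissive non-blocking supervisor is computable, and that it is decidable whether finitely many control places realize it. The second result holds for a whole semilinear family of initial markings at once, with control places whose initial markings depend affinely on that of the plant. Linear safety constraints may be added if no uncontrollable transition increases them. Neither structural condition can be dropped: if one uncontrollable transition may violate either of them, the existence of a supervisor becomes $\Sigma^1_1$-complete and the realization problem becomes undecidable.

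## I. Introduction

Petri nets are a standard model of discrete event systems. One net can describe a plant with unlimited buffers, or a family of plants that differ in their numbers of jobs and resources. A supervisor can often be implemented by adding *control places* to the net.

A supervisor is *non-blocking* if a final marking always remains reachable under its control [2]. For a bounded net with a fixed initial marking, the maximally permissive non-blocking supervisor is obtained from the reachability graph. The *theory of regions* then decides whether control places realize it [3], [4].

Much less is known when the state space cannot be enumerated. Giua and DiCesare [5] showed that the non-blocking part of an unbounded net need not be generated by a net. For the related problem of enforcing liveness, the existence of a supervisor is decidable for bounded or fully controllable nets [6], but is not even semi-decidable in general [7]. Control places for liveness are obtained in [8] by a procedure that may not terminate, and in [9] for nets whose admissible markings form an upward-closed set. Unbounded marked graphs are treated in [10]. Closest to our synthesis result, Darondeau [11] extended the theory of regions to languages with semilinear sets of firing vectors. Petri nets do not have this property in general [12].

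Gu, Ma, Li and Giua [1] showed that non-blockingness of a bounded net can be verified on a basis reachability graph whose hidden transitions are *non-conflicting* and *non-increasing*. They named enforcement as the next problem. Their benchmark also raises a second question: its initial marking is parameterized, and each parameter value requires a new computation.

In this paper we impose their structural conditions on the uncontrollable transitions. For any net with non-conflicting uncontrollable transitions and a semilinear final set, we prove the following.

1. The maximally permissive non-blocking supervisor allows exactly the sequences after which a computable semilinear subset of the final markings remains reachable (Theorem 1). If any non-blocking supervisor exists, a finite-state decentralized one exists (Corollary 1).
2. It is decidable whether one finite set of control places, with affinely parameterized initial markings, realizes the maximally permissive supervisor for all initial markings in a given semilinear set. If so, such a set can be constructed (Theorem 2).

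The non-increasing condition is needed only for additional safety constraints (Corollary 2). One violation of either condition makes both problems undecidable (Theorem 3). Our results concern decidability rather than efficiency: we build no basis reachability graph, and the existence problem alone is Ackermann-complete.

Several ideas are borrowed. The repetition argument in Section III follows Valk and Jantzen [13] and Jančar [14], and Proposition 3 is a form of Keller's theorem [15]. Taking generators of the cone of regions as control places is the method of [11]. That this cone remains polyhedral can also be extracted from the geometry of reachability sets in [16], [17]. We give a direct effective proof.

## II. Preliminaries

### A. Petri nets

Let $N=(P,T,Pre,Post)$ be a Petri net with $m$ places, $n$ transitions, arbitrary arc weights and incidence matrix $C=Post-Pre$. We write $M[\sigma\rangle M'$ if $\sigma\in T^*$ can fire at $M$ and yields $M'$. The firing vector of $\sigma$ is $\varphi(\sigma)\in\mathbb N^n$, and its *effect* is $C\varphi(\sigma)$. The firing sequences and the reachable markings from $M_0$ form the sets $L(N,M_0)$ and $R(N,M_0)$. We put $M_\sigma=M_0+C\varphi(\sigma)$. The notation $t:p+p'\to p''$ lists the input and output places of $t$.

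A set is *linear* if it equals $\{b+V\lambda\mid\lambda\in\mathbb N^v\}$ for a vector $b$ and a matrix $V$ over $\mathbb N$. It is *semilinear* if it is a finite union of linear sets. The semilinear sets are effectively the Presburger-definable sets, that is, the Boolean combinations of linear inequalities and congruences [18]. An example is the set $\{M\mid w\cdot M\le k\}$ defined by a *generalized mutual exclusion constraint* (GMEC) $(w,k)$ [19]. All cones in this paper are taken over $\mathbb Q$.

**Definition 1** ([1]). A set $T'\subseteq T$ is *non-conflicting* if no transition of $T'$ shares an input place with another transition of $T$. It is *non-increasing* for a GMEC $(w,k)$ if $w\cdot C(\cdot,t)\le0$ for all $t\in T'$. ◇

### B. Supervisors and Control Places

A *plant* is a triple $G=(N,M_0,\mathcal F)$, where $\mathcal F$ is a semilinear set of final markings. The transitions are partitioned into a controllable set $T_c$ and an uncontrollable set $T_u$.

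**Definition 2.** A prefix-closed language $K\subseteq L(N,M_0)$ is

- *controllable* if $\sigma\in K$, $u\in T_u$ and $\sigma u\in L(N,M_0)$ imply $\sigma u\in K$;
- *non-blocking* if every $\sigma\in K$ has an extension $\sigma\gamma\in K$ with $M_{\sigma\gamma}\in\mathcal F$.

A *non-blocking supervisor* is a nonempty language with both properties. ◇

Both properties are preserved by unions, so there is a largest language $K^\uparrow(M_0)$ that has them. When it is nonempty, it is the *maximally permissive* non-blocking supervisor.

**Definition 3.** A *control place* is a vector $(a_0,a,d^-,d^+)\in\mathbb Z\times\mathbb Z^m\times\mathbb N^n\times\mathbb N^n$. It initially holds $a_0+a\cdot M_0$ tokens. A transition $t$ takes $d^-(t)$ tokens from it and returns $d^+(t)$. The place *admits* $(M_0,\sigma)$ if

$$a_0+a\cdot M_0-d^-\cdot\varphi(\sigma_1\sigma_2)+d^+\cdot\varphi(\sigma_1)\ge0\tag{1}$$

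for every prefix $\sigma_1\sigma_2$ of $\sigma$ with $|\sigma_2|\le1$.

For a finite set $S$ of control places, $L_S(M_0)$ is the set of $\sigma\in L(N,M_0)$ such that all places of $S$ admit $(M_0,\sigma)$. The set $S$ is *optimal* for a set $\mathcal M_0$ of initial markings if $L_S(M_0)=K^\uparrow(M_0)$ for all $M_0\in\mathcal M_0$. ◇

If some control place has a negative initial marking, then $L_S(M_0)=\emptyset$ and we say that $S$ *rejects* $M_0$. Otherwise $L_S(M_0)$ is the language of the net extended with $S$. An optimal set rejects exactly those $M_0\in\mathcal M_0$ for which no non-blocking supervisor exists.

An *architecture* $\mathcal P$ is a finite union of polyhedral cones in $\mathbb Q^{1+m}\times\mathbb Q_{\ge0}^{2n}$. It specifies which control places may be used. Examples are:

- all control places;
- the GMEC monitors of [19], defined by $d^+-d^-=C^Ta$ and $d^-(t)\,d^+(t)=0$ for all $t$;
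- the places with no arcs to or from a given set of transitions.

### C. Known Results

We use the following four theorems.

**Fact 1** ([20]–[23]). Reachability between semilinear sets of markings is decidable and Ackermann-complete.

**Fact 2** ([17]). If a semilinear set $H$ is not reachable from $M$, then some semilinear set contains $M$, is closed under firing, and is disjoint from $H$.

**Fact 3** ([24, Thm. 3.2]). For semilinear sets $H_0$ and $H$, it is decidable whether $H$ is a *home space* for $H_0$, that is, whether every marking reachable from $H_0$ can reach $H$.

**Fact 4** ([25, Thm. 5.1]). For $Y=\{\rho\mid M[\rho\rangle M'\}$, one can compute finitely many regular languages $R_{i,j}$ with two properties. First, $Y\subseteq\bigcup_iR_{i,1}\cdots R_{i,q}$. Second, for each $i$ and all $w_j\in R_{i,j}$, some word of $Y$ contains $w_1,\dots,w_q$ as disjoint factors in this order.

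A *Petri set* is a set $\{A\varphi(\rho)\mid M[\rho\rangle M'\}$, given by a net, two markings and a matrix $A$ over $\mathbb N$. By recording $A\varphi(\rho)$ in fresh places, Fact 1 decides whether a Petri set meets a given semilinear set.

For a net $N$, a fixed $j$ and a semilinear set $\mathcal S$, the set

$$\{(\lambda,M,\varphi(\sigma_1),\dots,\varphi(\sigma_j))\in\mathcal S\mid M[\sigma_1\cdots\sigma_j\rangle\}\tag{2}$$

is effectively a Petri set, and so is its image under any affine map over $\mathbb N$. Indeed, an auxiliary net generates $\lambda$ and $M$, and then runs $N$ in $j$ phases while recording the tuple in fresh places. It finally empties the places of $N$ and subtracts an element of $\mathcal S$ from the record, which must become zero.

**Proposition 1.** Let $X$ be a Petri set, and let $h_1,\dots,h_r$ be integer vectors such that each $h_i\cdot x$ is bounded below on $X$. One can compute a finite $B\subseteq X$ such that for every $x\in X$ there is $b\in B$ with $h_i\cdot b\le h_i\cdot x$ for all $i$.

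*Proof:* Start with $B=\emptyset$. The vectors $x$ for which no such $b$ exists form a semilinear set. While this set meets $X$, find an element of the intersection by enumeration and add it to $B$. By Dickson's lemma, applied to the vectors $(h_i\cdot x)_i$, the process stops. ∎

## III. Non-Blockingness Enforcement Using Renewable Markings

In Sections III and IV, $T_u$ is assumed to be non-conflicting.

### A. Renewable Markings

Keeping $\mathcal F$ reachable is not enough for a supervisor, because uncontrollable transitions may drive the plant out of $\mathcal F$ forever. We therefore single out final markings from which the plant can return to $\mathcal F$ indefinitely.

For each $U\subseteq T_u$, let $\mathcal F_U$ be the set of final markings that enable no transition of $U$. This set is semilinear. Fix a decomposition of it into linear sets $\{b+V\lambda\mid\lambda\in\mathbb N^v\}$, and call each triple $(U,b,V)$ a *piece*.

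**Definition 4.** A vector $\lambda\in\mathbb N^v$ is *renewable* for a piece $(U,b,V)$ if there is a possibly empty sequence $\tau$ such that

1. $\tau$ can fire at $b+V\lambda$;
2. $\tau$ contains every transition of $T_u\setminus U$;
3. $C\varphi(\tau)=V\lambda'$ for some $\lambda'\in\mathbb N^v$.

The marking $b+V\lambda$ is then also called renewable. The set of renewable markings, over all pieces, is denoted by $\mathcal F^\circ$. ◇

Note that $\mathcal F^\circ\subseteq\mathcal F$ and that $\mathcal F^\circ$ does not depend on $M_0$.

**Example 1.** Consider the transitions
$$t_1:p_1\to p_2,\qquad u:p_2\to p_3,\qquad t_2:p_3\to p_1,\qquad t_3:p_3\to p_4,$$
with $T_u=\{u\}$ and $\mathcal F=\{M\mid M(p_2)\ge1\}$. Here $\mathcal F_{\{u\}}$ is empty, and $\mathcal F_\emptyset=\mathcal F$ is linear. The sequence $\tau=ut_2t_1$ has zero effect, so $\mathcal F^\circ=\mathcal F$.

If $t_2$ is deleted, every sequence containing $u$ decreases $M(p_1)+M(p_2)$. Then $\mathcal F^\circ=\emptyset$, although $\mathcal F$ is reachable whenever $p_1$ is marked. ◇

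### B. Properties of Renewable Markings

**Proposition 2.** The set $\mathcal F^\circ$ is semilinear and computable. Moreover, the sequence $\tau$ of Definition 4 can be fired any number of times, and each repetition ends in a renewable marking of the same piece.

*Proof:* Since $V\ge0$, a sequence $\tau$ that works for $\lambda$ works for every larger vector. Firing $\tau$ leads from $b+V\lambda$ to $b+V(\lambda+\lambda')$, which proves the second claim.

The renewable vectors of a piece thus form an upward-closed set. It is a projection of a set of the form (2), so Proposition 1, applied with the unit vectors, computes a finite basis for it. Its image under $\lambda\mapsto b+V\lambda$ is semilinear. ∎

We use the following observation repeatedly.

**(Swap)** If $t$ and $\sigma$ can both fire at $M$, and no transition of $\sigma$ shares an input place with $t$, then $t\sigma$ and $\sigma t$ can both fire at $M$.

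This holds because neither removes tokens from an input place of the other. The condition on input places is met whenever $t\in T_u$ and $t$ does not occur in $\sigma$.

We can now characterize the maximally permissive supervisor.

**Theorem 1.** Let $T_u$ be non-conflicting and $\mathcal F$ semilinear. For every $M_0$,
$$K^\uparrow(M_0)=\{\sigma\in L(N,M_0)\mid R(N,M_\sigma)\cap\mathcal F^\circ\neq\emptyset\}.$$
Hence membership in $K^\uparrow(M_0)$ is decidable. The existence of a non-blocking supervisor for such plants is Ackermann-complete.

*Proof:* Denote the right-hand side by $K$.

($\supseteq$) The language $K$ is prefix-closed and non-blocking by construction. To prove controllability, let $\sigma\in K$ and let $u\in T_u$ be enabled at $M_\sigma$. Choose $\gamma$ with $M_\sigma[\gamma\rangle M\in\mathcal F^\circ$, and let $U$ and $\tau$ witness that $M$ is renewable.

If $u$ does not occur in $\gamma$, then it is enabled at $M$ by (Swap). In that case $u\notin U$, so $u$ occurs in $\tau$. We can therefore always write $\gamma\tau=\gamma_1u\gamma_2$ with no $u$ in $\gamma_1$. By (Swap), $u\gamma_1\gamma_2$ can fire at $M_\sigma$, and by Proposition 2 it ends in $\mathcal F^\circ$. Thus $\sigma u\in K$.

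($\subseteq$) Let $\sigma\in K^\uparrow(M_0)$. We construct extensions $\sigma_1,\sigma_2,\dots$ of $\sigma$ in $K^\uparrow(M_0)$ that end in final markings $M_1,M_2,\dots$. The first exists by non-blockingness.

Given $\sigma_j$, let $\beta_j$ list once each uncontrollable transition enabled at $M_j$. These transitions have disjoint input places, so $\beta_j$ can fire, and $\sigma_j\beta_j\in K^\uparrow(M_0)$ by controllability. By non-blockingness, some $\sigma_{j+1}=\sigma_j\beta_j\gamma_j$ in $K^\uparrow(M_0)$ ends in $\mathcal F$.

Let $U$ be the set of uncontrollable transitions that occur in only finitely many of the words $\beta_j\gamma_j$. For large $j$, no transition of $U$ occurs in $\beta_j$, so $M_j\in\mathcal F_U$. Hence there is one piece $(U,b,V)$ with $M_j=b+V\lambda_j$ for infinitely many $j$.

By Dickson's lemma, the $\lambda_j$ are non-decreasing along an infinite set of indices. Choose $j<j'$ in this set so far apart that the sequence $\tau$ with $\sigma_{j'}=\sigma_j\tau$ contains every transition of $T_u\setminus U$. Since $C\varphi(\tau)=V(\lambda_{j'}-\lambda_j)$, the marking $M_j$ is renewable. Thus $\sigma\in K$.

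Decidability now follows from Proposition 2 and Fact 1. To decide existence, one need not compute $\mathcal F^\circ$. For each piece, ask whether some $\sigma\tau\in L(N,M_0)$ has $M_\sigma$ in the piece and $\tau$ as in Definition 4. This is the non-emptiness of a set (2). The pieces and these reachability instances can be built in elementary time, which gives the upper bound. The lower bound is the case where $T_u=\emptyset$ and $\mathcal F$ is a single marking. ∎

### C. Observation and Memory

Partition $T_c$ into *sites* $T_1,\dots,T_s$ so that any two transitions with a common input place lie in the same site. The single site $T_c$ is always a valid choice. Let $\pi_i$ erase all transitions outside $T_i$.

**Proposition 3.** Let $\sigma,\rho\in L(N,M_0)$, where $\pi_i(\rho)$ is a prefix of $\pi_i(\sigma)$ for all $i$. There are $\beta\in T_u^*$ and $\rho'\in T^*$ such that $\sigma\beta$ and $\rho\rho'$ belong to $L(N,M_0)$, have the same projection on every site, and both have firing vector $\max(\varphi(\sigma),\varphi(\rho))$.

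*Proof:* We use induction on $|\rho|$. For empty $\rho$, take $\beta$ empty and $\rho'=\sigma$.

Suppose that $\beta$ and $\rho'$ work for $\rho$, and consider $\rho t$. If $t\in T_i$, then $t$ is the first transition of $T_i$ in $\rho'$. If $t\in T_u$ and $t$ does not occur in $\rho'$, then $t$ is enabled after $\rho\rho'$ by (Swap), and we append it to both $\beta$ and $\rho'$. This is exactly the case in which the componentwise maximum increases.

Now write $\rho'=\rho_1t\rho_2$ with no $t$ in $\rho_1$. No transition of $\rho_1$ shares an input place with $t$. By (Swap), $\rho t\rho_1\rho_2\in L(N,M_0)$, and its projections are unchanged. ∎

**Corollary 1.** Let $T_u$ be non-conflicting and $\mathcal F$ semilinear, and suppose that a non-blocking supervisor exists.

(a) The maximally permissive one needs to observe only $T_c$.

(b) Some non-blocking supervisor consists of one finite automaton per site, which observes and controls only that site.

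*Proof:* (a) Let $\sigma\in K^\uparrow(M_0)$ and $\rho\in L(N,M_0)$ have the same projection on $T_c$, and apply Proposition 3. By controllability, $\sigma\beta\in K^\uparrow(M_0)$. The sequence $\rho\rho'$ reaches the same marking, so $\rho\in K^\uparrow(M_0)$ by Theorem 1. Membership of a firing sequence in $K^\uparrow(M_0)$ therefore depends only on its projection.

(b) By Theorem 1, some $\sigma$ leads to a renewable marking, with witnesses $U$ and $\tau$. Let site $i$ allow exactly the prefixes of the words in $\pi_i(\sigma)\pi_i(\tau)^*$. The resulting closed-loop language $K$ is controllable.

Given $\rho\in K$, choose $j$ so large that each $\pi_i(\rho)$ is a prefix of $\pi_i(\sigma\tau^j)$, and that $\sigma\tau^j$ contains each transition of $T_u\setminus U$ at least as often as $\rho$ does. Proposition 3, applied to $\sigma\tau^j$ and $\rho$, gives $\beta\in U^*$. By Proposition 2, the marking after $\sigma\tau^j$ lies in $\mathcal F_U$, so $\beta$ is empty. Thus $\rho\rho'$ belongs to $K$ and ends in $\mathcal F$. ∎

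## IV. Synthesis of Optimal Control Places

An optimal control place must satisfy one inequality (1) for every step allowed by $K^\uparrow$. There may be infinitely many such inequalities, and their coefficient vectors need not form a semilinear set. We first show that they can be replaced effectively by finitely many.

### A. Linear Inequalities Valid on a Petri Set

In this subsection the net is arbitrary. A *component* is a finite strongly connected digraph with at least one arc, whose arcs are labeled by transitions. We identify a walk with its label.

**Proposition 4.** Let $Y=\{\rho\mid M[\rho\rangle M'\}$. One can compute a number $\kappa$ and finitely many sequences $(\Gamma_1,\dots,\Gamma_k)$ of components, called *chains*, such that:

(i) every $\rho\in Y$ can be written, for some chain, as $v_0\rho_1v_1\cdots\rho_kv_k$, where $\rho_l$ is a possibly empty walk of $\Gamma_l$ and $|v_0\cdots v_k|\le\kappa$;

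(ii) for every chain and all walks $w_l$ of $\Gamma_l$, some word of $Y$ contains $w_1,\dots,w_k$ as disjoint factors in this order.

*Proof:* Take a finite automaton for each language $R_{i,j}$ of Fact 4. Fix $i$ and choose an accepting path in each of the automata for $R_{i,1},\dots,R_{i,q}$. List, in order, the strongly connected components with at least one arc that these paths visit. The chains are the finitely many lists obtained in this way.

Property (i) holds with $\kappa$ equal to the total number of states. For (ii), an accepting path that visits a component can be rerouted inside it so as to contain any prescribed walk. Fact 4 then places the resulting words of $R_{i,1},\dots,R_{i,q}$ in one word of $Y$. ∎

The cycles of a component cannot in general be iterated in arbitrary proportions, since intermediate markings may become negative. The next proposition shows that a semilinear invariant behaves as if they could.

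**Proposition 5.** Let $I$ be a semilinear set of markings closed under firing. There is an integer $\mu\ge1$ with the following property. Let $\Gamma$ be a component, let $y$ be a sum of firing vectors of closed walks of $\Gamma$, and put $g=\mu Cy$. Then $\Gamma$ has a walk $w$ such that, for all $\delta\in\mathbb N^m$ and $q\in\mathbb N$,
$$M[w\rangle M',\quad M+\delta\in I,\quad \delta+qg\ge0\quad\Longrightarrow\quad M'+\delta+qg\in I.$$

*Proof:* Describe $I$ by a Boolean combination of congruences modulo $\mu$ and of $r\ge1$ integer inequalities $h_\nu\cdot x\ge b_\nu$. Two markings that are congruent modulo $\mu$ and satisfy the same inequalities are both in $I$ or both outside it.

*Step 1: short closed walks.* Fix a base vertex of $\Gamma$ and a closed walk $c_0$ at it that uses every arc. Let $z$ be its effect. Inserting closed walks into $c_0$ gives, for each $j\in\mathbb N$, a closed walk $c_j$ at the base vertex with effect $z+jg$. Put
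$$D=r\max_\nu|h_\nu\cdot z|+2 .$$

Let $\Omega$ be the set of places on which some closed walk has a nonzero effect. Outside $\Omega$, both $z$ and $g$ vanish. Moreover, along a walk from the base vertex, the token count of a place outside $\Omega$ depends only on its initial count and on the current vertex. Since $c_0$ uses every arc, there is a number $\Lambda$ with the following property.

(∗) The walks $c_0,\dots,c_D$ can fire at every marking that is at least $\Lambda$ on $\Omega$ and that, outside $\Omega$, dominates a marking at which $c_0$ can fire.

*Step 2: the walk $w$.* Put $\Lambda'=\Lambda+r\|z\|_\infty$. We build $w=w'c_0^rw''$, starting with $w'$ and $w''$ empty and treating the places $p\in\Omega$ in turn.

Some closed walk $c$ at the base vertex changes $p$: either $c_0$ does, or $c_0$ with one closed walk inserted does. If $c$ increases $p$, prepend a power of $c$ to $w'$ so that the effect of $w'$ on $p$ is at least $\Lambda'$. Otherwise, append a power of $c$ to $w''$ so that the effect of $c_0^rw''$ on $p$ is at most $-\Lambda'$.

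In both cases, every firing of the current word has at least $\Lambda'$ tokens in $p$ at the start of the central factor $c_0^r$. This remains true when the word is later extended on either side.

*Step 3: moving inside $I$.* Assume the hypotheses of the implication, and let $M[w'\rangle M_1$. For $0\le i\le r$ and $0\le e\le q$, put
$$x(i,e)=M_1+\delta+iz+eg .$$
By convexity, $\delta+eg\ge0$. Hence (∗) applies to every $x(i,e)$. Also $x(0,0)\in I$, since it is reached from $M+\delta$ by $w'$. We claim that $x(r,q)\in I$.

Call an index $e<q$ *$\nu$-critical* if, for some $i$, the $\nu$-th inequality holds at exactly one of $x(i,e)$ and $x(i,e+1)$. In that case $h_\nu\cdot g$ is a nonzero integer, and
$$\frac{b_\nu-h_\nu\cdot x(i,0)}{h_\nu\cdot g}\in[e,e+1].$$
As $i$ varies, this quotient varies by at most $r|h_\nu\cdot z|$. Two $\nu$-critical indices therefore differ by less than $D$.

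Start at $(i,e)=(0,0)$ and apply the following rules while $e<q$.

- If $e$ is not critical for any $\nu$, move to $(i,e+1)$. The two markings are congruent modulo $\mu$ and satisfy the same inequalities, so we stay in $I$.
- If $e$ is $\nu$-critical, fire $c_j$ with $j=\min(D,q-e)$ and move to $(i+1,e+j)$. We stay in $I$ because $I$ is closed under firing. No index visited later is $\nu$-critical.

The second rule is used at most once for each $\nu$, so $i$ never exceeds $r$. When $e=q$, firing $c_0^{r-i}$ proves the claim. Finally, $w''$ can fire at $x(r,q)=(M_1+rz)+(\delta+qg)$, and it yields $M'+\delta+qg$. ∎

For a set $X$ of vectors, let $X^*=\{h\mid h\cdot x\ge0\text{ for all }x\in X\}$.

**Proposition 6.** If $X$ is a Petri set, then $X^*$ is a computable polyhedral cone.

*Proof:* Let $X=\{A\varphi(\rho)\mid\rho\in Y\}$, with $Y$ as in Proposition 4. For a chain, let $Z_l$ be the matrix whose columns are the firing vectors of the simple cycles of $\Gamma_l$. Write $y_l=Z_l\alpha_l$ and consider the homogeneous system
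$$\alpha_l\ge0,\qquad C(y_1+\dots+y_l)\ge0\quad(1\le l\le k),\qquad C(y_1+\dots+y_k)\le0.\tag{3}$$
Abbreviate it as $H\alpha\ge0$. Let $Q$ be the cone generated by the vectors $A(y_1+\dots+y_k)$, over all solutions for all chains. It is a computable polyhedral cone. We claim that
$$h\in Q^*\iff h\cdot x\text{ is bounded below on }X.\tag{4}$$

($\Rightarrow$) Factor $\rho\in Y$ as in Proposition 4(i). Delete simple cycles from each $\rho_l$ until a simple path remains, and let $\alpha_l$ count the deleted cycles. The number of transitions of $\rho$ outside these cycles is bounded independently of $\rho$.

The marking after each $\rho_l$ is nonnegative, and the last marking is $M'$. Hence $H\alpha\ge-\theta\mathbf 1$ for a constant $\theta$. By Farkas' lemma, the linear form $\alpha\mapsto h\cdot A(y_1+\dots+y_k)$ is a nonnegative combination of the rows of $H$. So it is bounded below on these $\alpha$. It differs from $h\cdot A\varphi(\rho)$ by a bounded amount.

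($\Leftarrow$) Suppose that $h\cdot x\ge-\theta$ on $X$, and take an integer solution of (3) for some chain. Add to the net one place per transition that counts its firings, and let $\hat C$ be the new incidence matrix. The semilinear set
$$\{(M',y)\mid h\cdot Ay<-\theta\}$$
is not reachable from $(M,0)$. Let $I$ be an invariant separating them, as in Fact 2.

Proposition 5 gives $\mu$ and a walk $w_l$ for each pair $(\Gamma_l,y_l)$. By Proposition 4(ii), some $\rho\in Y$ contains $w_1,\dots,w_k$ in order. Put $\delta_0=0$ and $\delta_l=\mu\hat C(y_1+\dots+y_l)$. These vectors are nonnegative by (3).

Fix $q\in\mathbb N$. By induction on $l$, the marking reached by $\rho$ after $w_l$, increased by $q\delta_l$, lies in $I$. Indeed, the transitions between the chosen factors can still fire with the extra tokens, and Proposition 5 replaces $q\delta_{l-1}$ by $q\delta_l$ across $w_l$. Therefore
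$$\bigl(M',\ \varphi(\rho)+q\mu(y_1+\dots+y_k)\bigr)\in I\qquad\text{for all }q.$$
This forces $h\cdot A(y_1+\dots+y_k)\ge0$. Rational solutions scale to integer ones, so $h\in Q^*$. This proves (4).

Now apply Proposition 1 to integer generators of $Q^*$. Since $Q^{**}=Q$, it yields a finite $B\subseteq X$ with $X\subseteq B+Q$. Hence $B^*\cap Q^*\subseteq X^*$. Conversely, $X^*\subseteq B^*$ because $B\subseteq X$, and $X^*\subseteq Q^*$ by (4). Thus $X^*=B^*\cap Q^*$. ∎

### B. Optimal Control Places

Fix a semilinear set $\mathcal M_0$ of initial markings. Call a control place *compatible* if it admits $(M_0,\sigma)$ for all $M_0\in\mathcal M_0$ and $\sigma\in K^\uparrow(M_0)$. We can now state the main synthesis result.

**Theorem 2.** Let $T_u$ be non-conflicting, let $\mathcal F$ and $\mathcal M_0$ be semilinear, and let $\mathcal P$ be an architecture. Exactly one of the following objects exists:

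(a) a finite set of control places in $\mathcal P$ that is optimal for $\mathcal M_0$;

(b) a pair $(M_0,\sigma)$, with $M_0\in\mathcal M_0$ and $\sigma\in L(N,M_0)\setminus K^\uparrow(M_0)$, that is admitted by every compatible place in $\mathcal P$.

One can decide which of them exists, and construct it.

*Proof:* Let $X$ consist of the vectors $(1,M_0,\varphi(\sigma_1\sigma_2),\varphi(\sigma_1))$ such that $M_0\in\mathcal M_0$, $|\sigma_2|\le1$, and some sequence $\sigma_1\sigma_2\sigma_3$ leads from $M_0$ to $\mathcal F^\circ$. By Proposition 2 and (2), $X$ is a Petri set.

By Theorem 1 and (1), a control place is compatible if and only if $(a_0,a,-d^-,d^+)\in X^*$. By Proposition 6, the compatible places are therefore the integer points of a computable polyhedral cone $\mathcal C$.

For each cone $\mathcal P_i$ of the architecture, compute finitely many integer generators of $\mathcal C\cap\mathcal P_i$. Let $S_0$ be the set of all these generators. Every compatible place in $\mathcal P$ is a nonnegative combination of places of $S_0$. Since (1) is linear and homogeneous in the place, such a place admits every pair admitted by all places of $S_0$. Thus, for every finite set $S$ of compatible places in $\mathcal P$,
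$$K^\uparrow(M_0)\subseteq L_{S_0}(M_0)\subseteq L_S(M_0)\qquad(M_0\in\mathcal M_0).\tag{5}$$

An optimal set consists of compatible places, so (a) and (b) exclude each other. If $S_0$ is optimal, it is an object of type (a). Otherwise some $\sigma$ lies in $L_{S_0}(M_0)\setminus K^\uparrow(M_0)$ for some $M_0\in\mathcal M_0$, and this pair is of type (b). It can be found by enumeration, using Theorem 1.

It remains to decide whether $S_0$ is optimal. Add the places of $S_0$ to $N$. Let $H_0$ be the set of initial markings of this net that correspond to the non-rejected $M_0\in\mathcal M_0$. This set is semilinear. We claim that $S_0$ is optimal if and only if $\mathcal F^\circ\times\mathbb N^{S_0}$ is a home space for $H_0$.

If it is a home space, every sequence in $L_{S_0}(M_0)$ can be continued to $\mathcal F^\circ$. It then lies in $K^\uparrow(M_0)$ by Theorem 1, and (5) gives equality.

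Conversely, suppose that $L_{S_0}(M_0)=K^\uparrow(M_0)$ for all $M_0\in\mathcal M_0$. By Theorem 1, every sequence in this language can be continued to $\mathcal F^\circ$ within the language. This is the home-space property.

Fact 3 now completes the decision procedure. ∎

Safety specifications can be included under the second condition of Definition 1. Given finitely many GMECs satisfied by the initial markings, call a firing sequence *legal* if all markings along it satisfy them. A supervisor is legal if all its sequences are.

**Corollary 2.** Suppose that $T_u$ is non-conflicting and is non-increasing for each given GMEC. Then Theorems 1 and 2 hold for legal supervisors, with $N$ replaced by its extension with the monitors of these GMECs.

*Proof:* The monitor of $(w,k)$ holds $k-w\cdot M$ tokens, so the firing sequences of the extended net are exactly the legal ones. No monitor is an input place of an uncontrollable transition. Hence $T_u$ remains non-conflicting, and a legal language is controllable in one net if and only if it is controllable in the other. ∎

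**Discussion 1.** Two other common requirements are covered.

(a) *Final sets that depend on the initial marking.* Store a copy of $M_0$ in isolated places. Any semilinear relation between the current and the initial marking then becomes a final set. Equality gives the enforcement of reversibility.

(b) *Liveness.* Suppose that the transitions of a set $T_L$ must also remain live. Require in Definition 4 that $\tau$ contain $T_L$ as well, and choose each $\gamma_j$ in the proof of Theorem 1 to contain $T_L$. The proofs of Theorems 1 and 2 are otherwise unchanged. □

### C. Algorithm

The construction is summarized below. Its termination and correctness are established in the proof of Theorem 2.

**Algorithm 1** (Synthesis of optimal control places)

*Input:* a net with non-conflicting $T_u$, semilinear sets $\mathcal F$ and $\mathcal M_0$, and an architecture $\mathcal P$.

1. Compute $\mathcal F^\circ$ by Proposition 2.
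2. Compute the cone $\mathcal C$ of compatible places by Proposition 6.
3. Collect integer generators of the cones $\mathcal C\cap\mathcal P_i$ in a set $S_0$, and add $S_0$ to the net.
4. If $\mathcal F^\circ\times\mathbb N^{S_0}$ is a home space for $H_0$, output $S_0$.
5. Otherwise, output "no optimal set exists in $\mathcal P$".

**Example 2** (Ex. 1 cont.). Let $M_0=\alpha p_1$ with $\alpha\in\mathbb N$. By Theorem 1, the supervisor must maintain exactly the condition $M(p_1)+M(p_2)+M(p_3)\ge1$. One control place with $\alpha-1$ tokens and an arc to $t_3$ is optimal for all $\alpha$. It rejects $\alpha=0$. ◇

**Example 3.** Consider the controllable transitions $t_1:2p_1\to2p_2$ and $t_2:p_1+p_3\to p_2$. Let $M_0=\alpha p_1+p_3$ and $\mathcal F=\{M\mid M(p_1)=0\}$. For odd $\alpha$ nothing has to be disabled, while for even $\alpha$ the transition $t_2$ must never fire.

Each instance thus has an optimal set of control places. However, no set is optimal for the family $\alpha\in\{1,2,3\}$. Since (1) is affine in $\alpha$, a place that admits $t_2$ for $\alpha=1$ and $\alpha=3$ also admits it for $\alpha=2$. ◇

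## V. Plants That Violate the Structural Conditions

We finally show that the assumptions do not tolerate a single exception.

**Theorem 3.** Consider either of the following classes of plants:

(a) at most one uncontrollable transition shares an input place with another transition, and there is no safety constraint;

(b) $T_u$ is non-conflicting, and there is one safety GMEC, increased by at most one uncontrollable transition.

In each class, the existence of a legal non-blocking supervisor is $\Sigma^1_1$-complete, and some plants have such a supervisor but no computable one. The existence of an optimal set of control places, with all control places allowed, is undecidable.

*Proof:* Existence asks for a set of words that satisfies arithmetical conditions, so it belongs to $\Sigma^1_1$.

For hardness, consider a nondeterministic two-counter machine started in location $\ell_0$ with zero counters. Each instruction $\iota$ leads from a location $\ell$ to a location $\ell'$. It increments a counter, decrements a positive counter, or tests that a counter is zero. Deciding whether some computation visits $\ell_0$ infinitely often is $\Sigma^1_1$-hard [26].

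*Construction.* The net has a place for each location, places $c_1,c_2,q_1,q_2,e_1,e_2,s,f$, and places $b_\iota,b'_\iota$ for each instruction. Initially only $f$ is marked, with one token. Let $\mathcal F=\{M\mid M(f)\ge1\}$. The uncontrollable transitions are
$$u_0:f\to\ell_0,\qquad u_i:c_i+q_i\to e_1\ \ (i=1,2),\qquad u_3:e_1\to e_2 .$$
The instructions on counter $i$ are translated into the following controllable transitions, where the output place $\ell'$ is replaced by $f$ when $\ell'=\ell_0$.

- Increment: $\ell\to\ell'+c_i$.
- Decrement: $\ell\to b_\iota+q_i$ and $b_\iota+e_2\to\ell'$.
- Zero test: $\ell\to b'_\iota+q_i+s$, then $b'_\iota+s\to b_\iota+c_i$, and $b_\iota+e_2\to\ell'$.

The set $\{u_0,\dots,u_3\}$ is non-conflicting. For class (a), add an uncontrollable transition $u_4$ with input places $s,e_2$ and no output place. For class (b), impose instead the GMEC $M(s)+M(e_2)\le1$. The only uncontrollable transition that increases it is $u_3$.

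*Correctness.* Suppose that a recurring computation exists, and let $K$ consist of the prefixes of the firing sequence that simulates it. Whenever an uncontrollable transition is enabled along this sequence, it is the next one to fire. In particular, none is enabled while $s$ is marked, because the tested counter is then zero. The places $s$ and $e_2$ are never marked together, and $f$ is marked infinitely often. Hence $K$ is a legal non-blocking supervisor.

Conversely, let $K$ be a legal non-blocking supervisor. No sequence of $K$ starts a zero test on a positive counter $c_i$. Otherwise $u_iu_3$ could follow and would mark $s$ and $e_2$ together. In class (b) this is illegal. In class (a) it enables $u_4$, after which the token in $b'_\iota$ is stuck and $f$ can never be marked.

Starting from the empty sequence, alternately append $u_0$ and a continuation in $K$ that marks $f$. These steps are possible by controllability and non-blockingness. Whenever a location or $f$ is marked, the places $q_1,q_2,e_1,e_2,s$ are empty, so each completed instruction has its intended effect. The resulting infinite sequence simulates a recurring computation.

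*Consequences.* If every positive instance had a computable supervisor, we could quantify over programs instead of sets. The problem would then be arithmetical, contradicting $\Sigma^1_1$-hardness.

For the last claim, take the disjoint union of the net above and the net of Example 3, with $\alpha\in\{1,2,3\}$ and the product of the two final sets. A legal non-blocking supervisor of the union projects to one of the first net. So if there is no recurring computation, $K^\uparrow$ is empty for all three initial markings, and one place that rejects them is optimal.

If there is a recurring computation, the supervisors of the two nets can be interleaved. Then $t_2\in K^\uparrow$ for $\alpha=1,3$ but not for $\alpha=2$, and no optimal set exists, as in Example 3. Thus an optimal set exists exactly when the machine has no recurring computation. ∎

## VI. Conclusion

We have studied non-blockingness enforcement for Petri nets with non-conflicting uncontrollable transitions and semilinear final sets, without assuming boundedness. The maximally permissive supervisor is determined by a computable semilinear set of renewable markings. Its realizability by control places is decidable, also uniformly over a semilinear family of initial markings. One uncontrollable transition that is in conflict, or that increases a safety constraint, makes both problems undecidable. The exact complexity of the realization problem remains open, as does an efficient implementation on basis reachability graphs for bounded plants.
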